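\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\lmin}{\underline{l}}
\newcommand{\lmax}{\bar{l}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Exact Tracking of a Rigid Load Carried by Quadrotor UAVs on Unknown Massless Elastic Cables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geometric controllers for quadrotors carrying a load on elastic cables are usually designed for the inelastic limit. For the elastic system they guarantee local, approximate tracking when the cables are stiff and strongly damped. We design a controller under which the tracking error of the elastic system itself tends to zero exponentially, although the cable laws are unknown and no tension is measured. The cables are massless, with a monotone force--length law and nonnegative damping. They may be soft, nonlinear, undamped, or able to go slack. The controller regulates each tension to a sufficiently large constant and steers the load by the cable directions alone. We assume three or more non-collinear attachment points, known masses and inertias, a known lower bound on the loaded cable lengths, unlimited actuators, and a smooth reference with bounded derivatives. With thrust vectors as inputs, convergence holds whenever no cable starts exactly opposite to its commanded direction. With the quadrotor attitude dynamics included, it holds from almost every initial state if the cable laws are locally Lipschitz. Near the reference, the decay rate and the gain from small disturbances are uniform over classes of cables that include arbitrarily stiff undamped ones.
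\end{abstract}

\section{Introduction}

A team of quadrotors can control both the position and the attitude of a rigid body suspended from it. When the cables are inextensible links, the system is differentially flat \cite{SK}, and geometric tracking controllers were given by Wu and Sreenath \cite{WS} and by Lee \cite{Lee}. Lee's controller distributes a desired force and moment among the cables. The thrust component along each cable then sets its tension, and the transverse component steers its direction.

Elasticity interferes with this scheme, because a cable must stretch in order to change its tension. Kotaru, Wu and Sreenath \cite{KWS} treated one quadrotor with a point mass by singular perturbation. Goodman and Colombo \cite{GC} extended the method to a rod, and Goodman, Cely, Beckers and Colombo \cite{GCBC} to a rigid body with four quadrotors. The main result of the last paper, \cite[Theorem 1]{GCBC}, states that exponentially stabilizing gains exist for the inelastic reduced model when the errors in the cable directions are small enough. For linear cables with stiffness $\bar k/\epsilon^2$ and damping $\bar c/\epsilon$, where $\bar c>0$ and $\epsilon$ is small, the authors deduce that the elastic system stays within $\mathcal O(\epsilon)$ of the reduced one. The quadrotor attitudes are handled by a further separation of time scales.

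Reduced models also underlie recent work on loads of variable inertia \cite{GCG} and on practical stability after a cable breaks \cite{HS}. A different line of work keeps the elasticity and uses passivity and internal forces to regulate a beam to a constant pose \cite{TGPF}. The effect of uncertain stiffness and rest length on that equilibrium is analyzed in \cite{GTSF}. We know of no published result giving exact tracking of a time-varying pose with unknown elastic cables.

Our starting point is that the tensions need not change. The directions of $n\ge3$ cables have $2n\ge6$ degrees of freedom, and with enough internal force they generate any bounded set of forces and moments at constant tensions. A cable under constant tension can keep a constant length, so its constitutive law does not affect the desired motion of the load.

\textbf{Contribution:} We consider $n\ge3$ quadrotors with non-collinear attachment points and any smooth reference with bounded derivatives. The cables are massless, monotone and dissipative (Definition \ref{def:cable}), and the controller knows only bounds on their loaded lengths. For arbitrary positive gains and sufficiently large constant tensions, we prove the following. (i) With thrust vectors as inputs, as in the proof of \cite[Theorem 1]{GCBC}, the tracking error of the \emph{elastic} model tends to zero exponentially from every state in which no cable is opposite to its command (Theorem \ref{th:1}). No smallness of initial errors, high stiffness or positive damping is required. (ii) With the quadrotor attitude dynamics included, the same holds from almost every initial state when the cable laws are locally Lipschitz (Theorem \ref{th:2}). In (i) and (ii) the constants may depend on the cables and on the solution. (iii) Near the reference, and under small unstructured disturbances, one exponential estimate holds for an entire class of cables (Theorem \ref{th:3}). For linear cables, the class contains every stiffness $k$ above a threshold and every damping $0\le c\le\theta k$, with $\theta$ fixed arbitrarily.

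The controller differs from that of \cite{GCBC}, and its cost is the internal force. As in \cite{GCBC}, masses and inertias are known, positions and velocities are measured, and actuator limits and collisions are not modeled.

Several tools are borrowed. The splitting of the thrust and the passage from a desired force and moment to desired cable directions follow \cite{Lee}. Steering a sum of vectors of fixed length is familiar from control moment gyroscopes \cite{MA}. We also use feedback passivation \cite{BIW}, normalized velocities \cite{JR}, quaternion feedback \cite{WK}, backstepping with nonlinear damping \cite{KKK}, dynamic extension of the thrust \cite{MBM}, high-gain adaptation \cite{Il}, and the change of variables that removes commuting impulsive inputs \cite{BR}.

Section \ref{sec:model} gives the model, and Section \ref{sec:red} constructs the constant-tension allocation and the feedback along the cables. Section \ref{sec:control} completes the controller and proves the three theorems. Section \ref{sec:ex} treats the example of \cite{GCBC}. Two proofs are deferred to the Appendix.

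\section{Model and Control Equations}\label{sec:model}

Consider a rigid load and $n\ge3$ quadrotors, with the notation of Table \ref{tab}. Cable $j$ joins the point $r_j$ of the load to the center of mass of quadrotor $j$. Throughout, $r_1,\dots,r_n$ are not collinear. The position of quadrotor $j$ is
\[
x_j=x_L+R_Lr_j+l_jq_j,\qquad l_j>0,\quad q_j\in S^2 .
\]
Thus $q_j$ points toward the quadrotor, opposite to the convention in \cite{GCBC}. We write $P_j=I-q_jq_j^T$ and $\hat ab=a\times b$. A symbol without its index $j$ denotes the stacked vector, and $|\cdot|$ is the Euclidean or Frobenius norm. In proofs, $C$ and $\lambda$ are positive constants that may change from line to line.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$x_L,\ v_L,\ R_L,\ \Omega_L$ & Position, velocity, attitude and body angular velocity of the load\\
$x_j,\ R_j,\ \Omega_j$ & Position, attitude and body angular velocity of quadrotor $j$\\
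$m_L,\ J_L,\ m_j,\ J_j$ & Masses and positive-definite inertia matrices\\
$f_j,\ M_j,\ u_j$ & Thrust, moment and thrust vector of quadrotor $j$\\
$l_j,\ q_j,\ T_j$ & Length, direction and tension of cable $j$\\
$\tau_j,\ l_j^*$ & Constant target tension, and the unknown length at that tension\\
\bottomrule
\end{tabular}
\caption{Nomenclature}\label{tab}
\end{table}

The equations of motion are $\dot x_L=v_L$, $\dot R_L=R_L\hat\Omega_L$ and
\begin{align}
&m_L(\dot v_L+ge_3)=\sum_jT_jq_j,\qquad J_L\dot\Omega_L+\Omega_L\times J_L\Omega_L=\sum_jT_j\,r_j\times R_L^Tq_j,\label{load}\\
&m_j(\ddot x_j+ge_3)=u_j-T_jq_j,\label{quad}\\
&u_j=f_jR_je_3,\qquad \dot R_j=R_j\hat\Omega_j,\qquad J_j\dot\Omega_j+\Omega_j\times J_j\Omega_j=M_j.\label{att}
\end{align}
The \emph{force-input model} is \eqref{load}--\eqref{quad} with inputs $u_j\in\R^3$. The \emph{full model} is \eqref{load}--\eqref{att} with inputs $(f_j,M_j)$. In both, the tensions satisfy
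\begin{equation}\label{law}
T_j=S_j(l_j)+c_j(t)\dot l_j,\qquad 0\le c_j(t)\le\bar c_j(l_j),
\end{equation}
with $c_j$ measurable. The functions $S_j$, $c_j$ and $\bar c_j$ are unknown to the controller.

\begin{definition}\label{def:cable}
Fix $\tau_j>0$ and $0<\lmin<\lmax$. Let $S_j:(0,\infty)\to\R$ be nondecreasing and locally Lipschitz, and let $\bar c_j:(0,\infty)\to[0,\infty)$ be upper semicontinuous. Cable $j$ is \emph{admissible} if there are $l_j^*\ge\lmin$ and $k_0>0$ such that $S_j(l_j^*)=\tau_j$ and
\begin{equation}\label{sector}
|S_j(l)-\tau_j|\ge k_0|l-l_j^*|\qquad\text{for }|l-l_j^*|\le\lmin/2 .
\end{equation}
It belongs to the class $\mathcal C(k_0,\theta)$ if, in addition, $l_j^*\le\lmax$ and $\bar c_j(l)|l-l_j^*|\le\theta|S_j(l)-\tau_j|$ on the same interval.
\end{definition}

\begin{remark}\label{rem:laws}
Let $L\ge\lmin$, $k>0$ and $c,h\ge0$, and write $a_+=\max\{a,0\}$. The following laws are admissible for every $\tau_j$, with $l_j^*=L+\tau_j/k$.
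\begin{enumerate}
\item[(a)] The linear law $T=k(l-L)+c\dot l$. With four identical quadrotors, \eqref{load}--\eqref{att} is then the elastic model of \cite{GCBC} in Newton--Euler form.
\item[(b)] Its version with slack: $T=(k(l-L)+c\dot l)_+$ for $l\ge L$, and $T=0$ otherwise. Here $S=k(l-L)_+$ and $\bar c=c\,\mathbf 1_{l\ge L}$.
\item[(c)] The Hunt--Crossley law \cite{HC} with slack, $T=k(l-L)_+(1+h\dot l)_+$. Here $\bar c=hS$.
\end{enumerate}
Laws (a) and (c) are locally Lipschitz in $(l,\dot l)$.
\end{remark}

Solutions are locally absolutely continuous and satisfy the equations almost everywhere. Under smooth feedback, \eqref{law} gives an upper semicontinuous differential inclusion with compact convex values. Hence local solutions exist, and a solution that stays in a compact subset of the domain up to a finite time can be continued \cite[\S7]{Fi}. We do not assume uniqueness.

Put $\delta=T-\tau\in\R^n$. Let $a_j$ be the value of $\frac{d^2}{dt^2}(x_L+R_Lr_j)+ge_3$ given by \eqref{load} when $T=\tau$. It is a known function of $(R_L,\Omega_L,q)$.

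\begin{proposition}\label{prop:eq}
Define the symmetric matrix
\[
G=\operatorname{diag}(m_j^{-1})+\Big[m_L^{-1}q_i\cdot q_j+(r_i\times R_L^Tq_i)\cdot J_L^{-1}(r_j\times R_L^Tq_j)\Big]_{i,j=1}^n .
\]
Its eigenvalues lie in a fixed compact subset of $(0,\infty)$, and
\begin{align}
\ddot l_j&=l_j|\dot q_j|^2+(q_j\cdot u_j-\tau_j)/m_j-q_j\cdot a_j-(G\delta)_j,\label{rad}\\
l_jP_j\ddot q_j&=P_j(u_j/m_j-a_j)-2\dot l_j\dot q_j\qquad\text{when }\delta=0.\label{tan}
\end{align}
\end{proposition}
\begin{proof} See the Appendix. \end{proof}

The dynamics are affine in $\delta$. For a smooth function $h$ of time and state we can therefore write
\[
\dot h=Dh+(Bh)\delta ,
\]
where $Dh$ is the derivative along the \emph{nominal} dynamics $T=\tau$. Both $Dh$ and the matrix $Bh$ are computed by the chain rule, and neither involves the cable laws. The matrix $Bh$ contains no input, and $Dh$ contains $u$ only if $h$ depends on $\dot q$ or $\dot l$.

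\section{Reduction by Constant Tensions}\label{sec:red}

Let $(\tilde x_L,\tilde R_L):[0,\infty)\to\R^3\times SO(3)$ be a smooth reference with body angular velocity $\tilde\Omega_L$. We assume that $\ddot{\tilde x}_L$, $\tilde\Omega_L$ and each of their derivatives are bounded. In the body frame, the reference requires the wrench (force and moment)
\[
\tilde w=\big(m_L\tilde R_L^T(\ddot{\tilde x}_L+ge_3),\ J_L\dot{\tilde\Omega}_L+\tilde\Omega_L\times J_L\tilde\Omega_L\big).
\]
Fix $0<\lmin<\lmax$ and arbitrary positive gains $k_x,k_v,k_R,k_\Omega,k_q,k_s,k_p,k_u$, and set
\[
\bar w=m_L\sup_t|\ddot{\tilde x}_L+ge_3|+\lambda_{\max}(J_L)\sup_t\big(|\dot{\tilde\Omega}_L|+|\tilde\Omega_L|^2\big)+k_x+k_v+k_R+k_\Omega .
\]

\begin{proposition}\label{prop:alloc}
There are $\tau_j^1>0$, depending only on the attachment points, with the following property. For every sufficiently large $\kappa$, with $\tau_j=\kappa\tau_j^1$, there are smooth maps $A_j:\{w\in\R^6:|w|<2\bar w\}\to S^2$ such that
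\begin{equation}\label{alloc}
\sum_j\tau_j\big(A_j(w),\ r_j\times A_j(w)\big)=w .
\end{equation}
Moreover, the reference directions and thrust vectors
\[
\tilde q_j=\tilde R_LA_j(\tilde w),\qquad
\tilde u_j(t,l)=\tau_j\tilde q_j+m_j\big(\ddot{\tilde x}_L+\ddot{\tilde R}_Lr_j+l\ddot{\tilde q}_j+ge_3\big)
\]
satisfy
\begin{equation}\label{trans}
\inf\{\tilde q_j(t)\cdot\tilde u_j(t,l):\ t\ge0,\ \lmin\le l\le\lmax\}>0 .
\end{equation}
\end{proposition}

\begin{proof}
Choose $b_j>0$ with $\sum b_j=1$ such that $o=\sum b_jr_j$ differs from every $r_j$. Put $\bar r_j=r_j-o$ and $\tau_j^1=b_j|\bar r_j|$. Then $\sum b_j\bar r_j=0$, and the $\bar r_j$ span at least a plane. The convex function
\begin{equation}\label{Phi}
\Phi(v,\omega)=\sum_j\tau_j^1\,|\bar r_j+v+\omega\times r_j|
\end{equation}
is smooth near $0\in\R^6$. Its gradient is $\sum\tau_j^1(n_j,r_j\times n_j)$, where $n_j(v,\omega)$ is the unit vector along $\bar r_j+v+\omega\times r_j$. In particular, $\nabla\Phi(0)=(\sum b_j\bar r_j,\ o\times\sum b_j\bar r_j)=0$.

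The Hessian at $0$ is the quadratic form $\sum b_j|n_j(0)\times(v+\omega\times r_j)|^2$. Suppose that it vanishes at $(v,\omega)$, and put $v'=v+\omega\times o$. Then $\bar r_j\times(v'+\omega\times\bar r_j)=0$ for all $j$. Summing with weights $b_j$ and taking the inner product with $\omega$ gives $\sum b_j|\omega\times\bar r_j|^2=0$, so $\omega=0$. Now $v'$ is parallel to every $\bar r_j$, so $v=v'=0$.

Thus $\nabla\Phi$ has a smooth local inverse on a ball $|w|<2w_0$. For $\kappa\ge\bar w/w_0$, the maps $A_j(w)=n_j((\nabla\Phi)^{-1}(w/\kappa))$ satisfy \eqref{alloc}. Since $|\tilde w|\le\bar w$, the vectors $\ddot{\tilde q}_j$ are bounded uniformly in $t$ and in $\kappa\ge\bar w/w_0$. Hence $\tilde q_j\cdot\tilde u_j\ge\kappa\tau_j^1-C$ for $l\in[\lmin,\lmax]$, which gives \eqref{trans} for large $\kappa$.
\end{proof}

Fix such a $\kappa$ from now on. We next choose the thrust components along the cables so that the lengths form a passive system. Let $K=G^{1/2}$ and $p=K^{-1}\dot l$. The matrix $K$ is a smooth function of $(R_L,q)$, so $\dot K$ is a known function of positions and velocities. To keep the lengths positive, fix a smooth nondecreasing $\beta:(0,\infty)\to(-\infty,0]$ that vanishes on $[\lmin/2,\infty)$ and satisfies $\int_0^{\lmin}\beta=-\infty$. We apply it componentwise to $l$. The commanded value of $q_j\cdot u_j$ is
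\begin{equation}\label{N}
N_j=\tau_j+m_j\Big[q_j\cdot a_j-l_j|\dot q_j|^2+\big(\dot Kp-k_p\dot l-G\beta(l)\big)_j\Big].
\end{equation}
Let $\nu_j=(q_j\cdot u_j-N_j)/m_j$. Since $\ddot l=\dot Kp+K\dot p$, equation \eqref{rad} becomes
\begin{equation}\label{p}
\dot l=Kp,\qquad \dot p=-k_pp-K\big(\delta+\beta(l)\big)+K^{-1}\nu .
\end{equation}

\begin{lemma}\label{lem:rad}
Let the cables be admissible and put $y=l-l^*$. Consider a solution on $[0,t_1)$, $t_1\le\infty$, with $\int_0^{t_1}|\nu|^2<\infty$. Then $l$ stays in a compact subset of $(0,\infty)^n$, and $p$ and $\delta$ are bounded. Moreover, there is a locally absolutely continuous function $V_1(t)$ such that
\[
C^{-1}V_1\le|y|^2+|p|^2\le CV_1,\qquad|\delta|^2\le CV_1,\qquad\dot V_1\le-\lambda V_1+C|\nu|^2 .
\]
The constants may depend on the cables and on the solution.
\end{lemma}

\begin{proof}
Let $\gamma_j=S_j-\tau_j+\beta$ and $E=\frac12|p|^2+\sum_j\int_{l_j^*}^{l_j}\gamma_j$. Each integral is nonnegative and tends to infinity as $l_j\to0$ or $l_j\to\infty$. Since $\delta_j+\beta(l_j)=\gamma_j(l_j)+c_j\dot l_j$, equation \eqref{p} gives
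\begin{equation}\label{E}
\dot E=-k_p|p|^2-\sum_jc_j\dot l_j^2+p\cdot K^{-1}\nu\le-\tfrac12k_p|p|^2+C|\nu|^2 .
\end{equation}
So $E$ is bounded. This confines $l$ to a compact set and bounds $p$, the $c_j$ and $\delta$.

On that compact set, monotonicity, \eqref{sector} and the Lipschitz property give $C^{-1}|y_j|\le|\gamma_j|\le C|y_j|$ and $|\frac d{dt}\gamma|\le C|p|$. Hence $E$ is comparable to $|y|^2+|p|^2$, and $|\delta|^2\le CE$. Since $K$ is uniformly positive definite,
\[
\tfrac d{dt}(\gamma\cdot p)\le-\gamma\cdot K\gamma+C|p|^2+C|\gamma|(|p|+|\nu|)\le-\lambda|\gamma|^2+C(|p|^2+|\nu|^2).
\]
Take $V_1=E+\varepsilon\,\gamma\cdot p$ with $\varepsilon>0$ small.
\end{proof}

\begin{remark}
When $\nu=0$, \eqref{E} shows that the set $\{l=l^*,\ \dot l=0\}$ is invariant for all admissible cables. On this set the system moves exactly as if the cables were inextensible. This replaces the singular perturbation step of \cite{KWS,GC,GCBC}.
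\end{remark}

\section{Control Design for Tracking the Pose of the Load}\label{sec:control}

\subsection{Error dynamics and control law}

Define $e_x=x_L-\tilde x_L$, $e_v=\dot e_x$, $\bar\Omega=R_L^T\tilde R_L\tilde\Omega_L$ and $e_\Omega=\Omega_L-\bar\Omega$. Let $(\eta,e_R)\in S^3$ be a unit quaternion representing $\tilde R_L^TR_L$. We choose $\eta(0)\ge0$ and continue it by
\begin{equation}\label{quat}
\dot\eta=-\tfrac12e_R\cdot e_\Omega,\qquad\dot e_R=\tfrac12(\eta I+\hat e_R)e_\Omega .
\end{equation}
Then $e_R=0$ if and only if $R_L=\tilde R_L$. Put $z_L=(e_x,e_v,e_R,e_\Omega)$. With $\sigma(a)=a/\sqrt{1+|a|^2}$, the commanded force, moment and cable directions are
\begin{align*}
F^c&=m_L(\ddot{\tilde x}_L+ge_3)-k_x\sigma(e_x)-k_v\sigma(e_v),\\
M^c&=\bar\Omega\times J_L\bar\Omega+J_LR_L^T\tilde R_L\dot{\tilde\Omega}_L-k_Re_R-k_\Omega\sigma(e_\Omega),\\
q_j^c&=R_LA_j(R_L^TF^c,M^c).
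\end{align*}
Since $|F^c|+|M^c|\le\bar w$, the directions $q_j^c$ are defined at every state. By \eqref{load} and \eqref{alloc},
\begin{equation}\label{loaderr}
m_L\dot e_v=-k_x\sigma(e_x)-k_v\sigma(e_v)+d_F,\qquad
J_L\dot e_\Omega=\Gamma-k_Re_R-k_\Omega\sigma(e_\Omega)+d_M,
\end{equation}
where
\begin{align*}
\Gamma&=-e_\Omega\times J_L\Omega_L-\bar\Omega\times J_Le_\Omega+J_L(e_\Omega\times\bar\Omega),\\
d=(d_F,d_M)&=\sum_j\big(T_jq_j-\tau_jq_j^c,\ r_j\times R_L^T(T_jq_j-\tau_jq_j^c)\big).
\end{align*}

We use the state $X=(z_L,\eta,q,\dot q,l,\dot l)$ and the domain
\[
\mathcal D=\{(t,X):\ l_j>0\text{ and }q_j\ne-q_j^c\text{ for all }j\}.
\]
On $\mathcal D$, define the direction errors
\[
\Psi_j=-\log\frac{1+q_j\cdot q_j^c}{2}=-\log\Big(1-\frac{|q_j-q_j^c|^2}{4}\Big),\qquad
e_{q_j}=-\frac{P_jq_j^c}{1+q_j\cdot q_j^c}.
\]
They satisfy $|e_{q_j}|^2=\exp(\Psi_j)-1\ge\Psi_j\ge\frac14|q_j-q_j^c|^2$. In particular,
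\begin{equation}\label{d}
|d|^2\le C\Big(|\delta|^2+\sum_j\Psi_j\Big).
\end{equation}
The commanded velocity of $q_j$ and its error, both tangent to $S^2$ at $q_j$, are
\[
\alpha_j=(q_j^c\times Dq_j^c)\times q_j-\big(k_q+|Bq_j^c|^2\big)e_{q_j},\qquad s_j=\dot q_j-\alpha_j .
\]
Finally, the commanded thrust vector is
\begin{equation}\label{uc}
u_j^c=N_jq_j+m_jP_j\Big[a_j+2\dot l_j\dot q_j+l_jD\alpha_j-l_j\big(k_s+|Bs_j|^2\big)s_j\Big].
\end{equation}
The function $\alpha_j$ depends only on $(t,z_L,\eta,q)$, so $D\alpha_j$ contains no input. Thus $u^c$ is a smooth function on $\mathcal D$ that does not involve the cable laws.

The dynamics of $X$ and all our feedback functions depend on $t$ only through $\tilde R_L$ and finitely many derivatives of $\ddot{\tilde x}_L$ and $\tilde\Omega_L$. These range over a set with compact closure. Local bounds and Lipschitz constants are therefore uniform in $t$.

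\subsection{Stability analysis}

Put $z=(z_L,q-q^c,s)$ and $e=(z_L,q-\tilde q,\dot q-\dot{\tilde q})$. We measure the tracking error of the force-input model by
\[
\err_0^2=|e|^2+|\dot l|^2+\sum_j\int_{l_j^*}^{l_j}(S_j(a)-\tau_j)\,da .
\]
A function \emph{decays exponentially} if its norm is at most $Ce^{-\lambda t}$ for some $C,\lambda>0$ and almost every $t\ge0$.

\begin{lemma}\label{lem:cascade}
Along every solution in $\mathcal D$, with any input $u$,
\begin{align}
\dot\Psi_j&\le-\frac{k_q}2\Psi_j+\frac{|s_j|^2}{2k_q}+\frac{|\delta|^2}4,\label{Psi}\\
\frac d{dt}|s_j|^2&\le-k_s|s_j|^2+\frac{|u_j-u_j^c|^2}{k_sm_j^2l_j^2}+\frac{|\delta|^2}2.\label{s}
\end{align}
Suppose that the $l_j$ are bounded away from zero and that $\delta$ and $u-u^c$ are bounded. Then $z_L$, $\Psi$ and $s$ are bounded on bounded time intervals. If, moreover, the solution is defined on $[0,\infty)$ and $\delta$ and $u-u^c$ decay exponentially, then so do $z_L$, $\Psi$ and $s$.
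\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\begin{lemma}\label{lem:equiv}
If $|z|$ or $|e|$ is small enough, then $C^{-1}|e|\le|z|\le C|e|$. If $e=0$, $\dot l=0$ and all $l_j\ge\lmin/2$, then $u_j^c=\tilde u_j(t,l_j)$.
\end{lemma}

\begin{proof}
If $z_L=0$, then $q^c=\tilde q$, for either sign of $\eta$. If also $q=\tilde q$, the nominal dynamics give $Dz_L=0$ and $D\eta=0$. Hence $Dq^c=\dot{\tilde q}$ and $\alpha=\dot{\tilde q}$. Near such states,
\[
|q^c-\tilde q|\le C|z_L|,\qquad|\alpha-\dot{\tilde q}|\le C(|z_L|+|q-\tilde q|),
\]
which proves the first claim. Differentiating $\alpha=\dot{\tilde q}$ along the reference shows that $D\alpha=\ddot{\tilde q}$ when $e=0$. In that case we also have $s=0$, $a_j=\ddot{\tilde x}_L+\ddot{\tilde R}_Lr_j+ge_3$ and $-|\dot q_j|^2=q_j\cdot\ddot{\tilde q}_j$. Substitution in \eqref{N} and \eqref{uc} gives the second claim.
\end{proof}

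\begin{theorem}\label{th:1}
Consider the force-input model with $u=u^c$, where the reference, gains and tensions are as in Section \ref{sec:red}. For all admissible cables, every maximal solution starting in $\mathcal D$ is defined on $[0,\infty)$ and remains in $\mathcal D$. Along it, $\err_0$ and $T-\tau$ decay exponentially, with constants that may depend on the cables and on the solution. In particular, all cables are taut after a finite time.
\end{theorem}

\begin{proof}
Here $\nu=0$. By Lemma \ref{lem:rad}, $l$ stays in a compact subset of $(0,\infty)^n$, and $\dot l$ and $\delta$ are bounded. By Lemma \ref{lem:cascade}, $z_L$, $\Psi$ and $s$ are bounded on bounded intervals. On such an interval $q_j$ stays away from $-q_j^c$, so $\alpha$ and $\dot q=\alpha+s$ are bounded too. The solution thus stays in a compact subset of $\mathcal D$ on bounded intervals, and it is defined for all time.

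Lemma \ref{lem:rad} now gives exponential decay of $y$, $\dot l$ and $\delta$, and hence of the integrals in $\err_0$. Lemma \ref{lem:cascade} gives exponential decay of $z$, and Lemma \ref{lem:equiv} gives that of $e$.
\end{proof}

\begin{remark}
The proof allows $\eta\to1$ and $\eta\to-1$, both of which represent $R_L=\tilde R_L$. As with other continuous quaternion laws, solutions passing near $\eta=-1$ can unwind \cite{BB}. We therefore claim uniform constants only locally, in Theorem \ref{th:3}.
\end{remark}

\subsection{Extension to the full model}

In the full model, an attitude error of a quadrotor perturbs \eqref{p}. The resulting tension error perturbs $u^c$, and hence the attitude error, so this loop has an unknown gain. We cut the loop with the thrust magnitude wherever possible. Elsewhere we raise an adaptive gain, in a way that makes $\int|\nu|^2$ finite for all cables.

Introduce controller states $(\varphi_j,\dot\varphi_j)$ with $\varphi_j>0$, and a gain $\rho$ with $\rho(0)=1$. Put $U_j=\varphi_jR_je_3$. Then $\dot U_j=\dot\varphi_jR_je_3+\varphi_jR_j(\Omega_j\times e_3)$ is a function of the state, and
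\begin{equation}\label{ext}
R_j^T\ddot U_j=\ddot\varphi_je_3+\varphi_j\dot\Omega_j\times e_3+2\dot\varphi_j\Omega_j\times e_3+\varphi_j\hat\Omega_j^2e_3 .
\end{equation}
Any prescribed $\ddot U_j$ determines $\ddot\varphi_j$ and the first two components of $\dot\Omega_j$ by \eqref{ext}. We do not prescribe a heading, and damp the third component by $\dot\Omega_{j,3}=-\Omega_{j,3}$. The moment $M_j$ then follows from \eqref{att}. It remains to choose $f_j$, $\dot\rho$ and $\ddot U_j$.

By \eqref{trans}, the triples $(\tilde q_j,\tilde u_j,\tilde q_j\cdot\tilde u_j)$ with $t\ge0$ and $l\in[\lmin,\lmax]$ lie in a compact subset $\mathcal K$ of
\[
\mathcal U=\{(q,U,N)\in S^2\times\R^3\times\R:\ q\cdot U>0,\ N>0\}.
\]
Fix a smooth function $\psi$ with values in $[0,1]$ and compact support in $\mathcal U$, equal to $1$ near $\mathcal K$. Write $\psi_j=\psi(q_j,U_j,N_j)$ and $\chi=1-\prod_j\psi_j$, and set
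\begin{equation}\label{f}
f_j=\varphi_j\Big(1-\psi_j+\frac{\psi_jN_j}{q_j\cdot U_j}\Big),\qquad
\xi_j=\rho(U_j-u_j^c),\qquad\dot\rho=\chi\,(1+|\xi|^2).
\end{equation}
The quotient is taken to be zero outside the support of $\psi$. Then $f_j>0$, and $u_j=(f_j/\varphi_j)U_j$ is a smooth function of $(t,X,U_j)$ for all $U_j\in\R^3$. Since $N_j=q_j\cdot u_j^c$, we have
\[
m_j\nu_j=(1-\psi_j)\frac{q_j\cdot\xi_j}{\rho},\qquad
u_j-U_j=-\frac{\psi_jU_j}{q_j\cdot U_j}\,\frac{q_j\cdot\xi_j}{\rho}.
\]
Using $1-\psi_j\le\chi\le1$, $\rho\ge1$ and the compact support of $\psi$, we obtain the global bounds
\begin{equation}\label{nu}
|\nu|^2\le C\chi|\xi|^2/\rho^2,\qquad|u-u^c|\le C|\xi| .
\end{equation}
Next define
\begin{equation}\label{zeta}
\zeta_j=D\xi_j+\big(k_u+|B\xi_j|^2\big)\xi_j
=\rho(\dot U_j-Du_j^c)+\big(\dot\rho/\rho+k_u+\rho^2|Bu_j^c|^2\big)\xi_j .
\end{equation}
Here $Du_j^c$ is evaluated with the thrust \eqref{f}, so it is a function of $(t,X,U)$. The derivative $D\zeta_j$ equals $\rho\ddot U_j$ plus a known function of time and state. We choose $\ddot U_j$ so that
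\begin{equation}\label{Udd}
D\zeta_j=-\xi_j-\big(k_u+|B\zeta_j|^2\big)\zeta_j .
\end{equation}
Let $W=\frac12(|\xi|^2+|\zeta|^2)$. The terms $\xi_j\cdot\zeta_j$ cancel in $\dot W$. Applying $h\cdot(Bh)\delta\le|Bh|^2|h|^2+\frac14|\delta|^2$ to $h=\xi_j$ and $h=\zeta_j$ gives
\begin{equation}\label{W}
\dot W\le-2k_uW+\tfrac n2|\delta|^2 .
\end{equation}

The variables $Y=(X,U,\dot U,\rho)$ obey a closed system, which we call the \emph{extended system}. Its right-hand side is smooth in $(t,Y,\delta)$, even where some $U_j=0$. The tracking error of the full model is defined by
\[
\err^2=\err_0^2+\sum_j\Big(|U_j-\tilde u_j(t,l_j^*)|^2+|\dot U_j-\partial_t\tilde u_j(t,l_j^*)|^2\Big).
\]

\begin{theorem}\label{th:2}
Consider the full model with admissible cables and the controller \eqref{ext}, \eqref{f}, \eqref{Udd}, where the reference, gains and tensions are as in Section \ref{sec:red}. Let $(0,X(0))\in\mathcal D$ and $\varphi_j(0)>0$ for all $j$.
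\begin{enumerate}
\item[(a)] Every maximal solution either ends at a finite time at which some $\varphi_j$ reaches zero, or is defined on $[0,\infty)$. In the latter case the thrusts $f_j$ are positive, and $\err$ and $T-\tau$ decay exponentially, with constants that may depend on the cables and on the solution.
\item[(b)] If each $T_j$ is a locally Lipschitz function of $(l_j,\dot l_j)$, the latter case holds for almost every initial value of the mechanical state and $(\varphi,\dot\varphi)$.
\item[(c)] If the latter case holds and all $l_j^*\le\lmax$, then $\rho$ is eventually constant, and $f_j$ and $M_j$ are bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: solutions of the extended system exist for all time.} On any interval of existence, \eqref{f} gives
\begin{equation}\label{budget}
\int\frac{\chi(1+|\xi|^2)}{\rho^2}\,dt=\int\frac{\dot\rho}{\rho^2}\,dt\le1 .
\end{equation}
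By \eqref{nu}, $\nu$ is square integrable, so Lemma \ref{lem:rad} applies and $\delta$ is bounded. Then $W$ is bounded by \eqref{W}. It follows that $\rho\le C(1+t)$ and that $u-u^c$ is bounded. As in the proof of Theorem \ref{th:1}, Lemma \ref{lem:cascade} keeps $(t,X)$ in a compact subset of $\mathcal D$ on bounded intervals. On these intervals $U=u^c+\xi/\rho$ is bounded, and so is $\dot U$ by \eqref{zeta}. Hence every maximal solution of the extended system is defined on $[0,\infty)$.

\emph{Step 2: they converge.} Let $V=V_1+\varepsilon W$. For small $\varepsilon>0$, Lemma \ref{lem:rad}, \eqref{nu} and \eqref{W} give
\[
\dot V\le\big(-\lambda+C\chi/\rho^2\big)V .
\]
By \eqref{budget}, $V(t)\le e^{C-\lambda t}V(0)$. Thus $y$, $\dot l$, $\delta$, $\xi$, $\zeta$ and $u-u^c$ decay exponentially. By Lemmas \ref{lem:cascade} and \ref{lem:equiv}, so do $\err_0$ and $U_j-\tilde u_j(t,l_j^*)$.

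The reference motion with any constant lengths $l_j\ge\lmin/2$ solves the nominal dynamics with $u=U=u^c=\tilde u$. Therefore
\begin{equation}\label{Du}
Du_j^c=\partial_t\tilde u_j(t,l_j)\quad\text{when }e=0,\ \dot l=0,\text{ and }l_i\ge\lmin/2,\ U_i=\tilde u_i(t,l_i)\text{ for all }i .
\end{equation}
So $Du_j^c-\partial_t\tilde u_j(t,l_j^*)$ decays exponentially. Finally, \eqref{zeta} gives $|\dot U-Du^c|\le|\zeta|+C\rho|\xi|$, which decays exponentially because $\rho\le C(1+t)$. Hence $\err$ decays exponentially.

\emph{Step 3: proof of (a) and (c).} A solution of the full closed loop gives a solution of the extended system, with
\[
\varphi_j=|U_j|,\qquad|\dot U_j|^2=\dot\varphi_j^2+\varphi_j^2(\Omega_{j,1}^2+\Omega_{j,2}^2).
\]
Suppose that it ends at a finite time. By Step 1, $Y$ has a limit at that time. If every $U_j$ had a nonzero limit, these identities would bound $\dot\varphi_j$ and $\Omega_j$, and the solution could be continued. Together with Step 2, this proves (a).

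Under the hypotheses of (c), the triples $(q_j,U_j,N_j)$ approach $\mathcal K$. So $\chi=0$ eventually, and $\rho$ is eventually constant. Also, $\inf_t\varphi_j>0$ by \eqref{trans}. Then \eqref{ext}, \eqref{f} and \eqref{Udd} give bounded inputs.

\emph{Step 4: proof of (b).} The extended system is now a locally Lipschitz differential equation on a manifold of some dimension $n_Y$. The backward flow $(t,Y(t))\mapsto Y(0)$ is locally Lipschitz on its domain. The set $\{(t,Y):U_j=0\}$ has dimension $n_Y+1-3$, so its image under this map has Hausdorff dimension at most $n_Y-2$. This image meets the hypersurface $\rho=1$ in a null subset of that hypersurface. The map $(R_j,\Omega_j,\varphi_j,\dot\varphi_j)\mapsto(U_j,\dot U_j)$ is a submersion for $\varphi_j>0$, so the corresponding initial states of the full closed loop form a null set. The excluded states with $q_j=-q_j^c$ form a null set as well.
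\end{proof}

\subsection{Uniformity in the cables and unstructured disturbances}

The constants above involve Lipschitz bounds on $S_j$, which grow with the stiffness. Indeed, for a linear cable, an oscillation of energy $E$ produces tension errors of order $\sqrt{kE}$. We now remove this dependence near the reference. We also add measurable disturbances to the force and moment balances in \eqref{load}--\eqref{att}, and collect them in a vector $\Delta(t)$.

\begin{theorem}\label{th:3}
Consider the full model with the controller of Theorem \ref{th:2}, and let $k_0,\theta>0$. There are $\varepsilon_0,C_0,\lambda_0>0$ such that the following holds for all cables in $\mathcal C(k_0,\theta)$. Every maximal solution with $\err(0)+\|\Delta\|_\infty\le\varepsilon_0$ is defined on $[0,\infty)$, has $\rho\equiv1$, and satisfies
\[
\err(t)\le C_0\big(e^{-\lambda_0t}\err(0)+\|\Delta\|_\infty\big).
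\]
The same estimate holds for $\err_0$ in the force-input model with $u=u^c$.
\end{theorem}

\begin{proof}
In this proof, constants depend on the cables only through $k_0$ and $\theta$. We work in the region where $\eta>0$, $\rho=1$ and $\err\le\varepsilon_1$, with $\varepsilon_1$ small. By \eqref{sector} and monotonicity, $|y|\le C\err$ there. The region thus lies in a compact set independent of the cables. By Lemma \ref{lem:equiv} and \eqref{trans}, for small $\varepsilon_1$ we have $\beta(l)=0$, $\psi_j=1$, $\nu=0$ and $\dot\rho=0$ in the region, and the $\varphi_j$ are bounded away from zero. Put $\bz=(z,\xi,\zeta)$, and let $E$ be as in \eqref{E}. Lemma \ref{lem:equiv}, \eqref{zeta} and \eqref{Du} give
\begin{equation}\label{comp}
C^{-1}\err^2\le|\bz|^2+E\le C\err^2 .
\end{equation}

\emph{Step 1: the lengths.} The disturbances add $\mathcal O(|\Delta|)$ to $\dot p$ in \eqref{p}. Let $H=\sum_jy_j(S_j(l_j)-\tau_j)$. By Definition \ref{def:cable},
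\[
H\ge k_0|y|^2,\qquad H\ge E-\tfrac12|p|^2,\qquad\theta H\ge\sum_jc_jy_j^2 .
\]
The matrix $\dot K$ depends only on positions and velocities, so it is bounded in the region. By \eqref{p} and Young's inequality,
\begin{align*}
\tfrac d{dt}(y\cdot K^{-1}p)&\le|p|^2-H-\sum_jc_jy_j\dot l_j+C|y|(|p|+|\Delta|)\\
&\le-\tfrac12H+\theta\sum_jc_j\dot l_j^2+C(|p|^2+|\Delta|^2).
\end{align*}
As in \eqref{E}, $\dot E\le-\frac12k_p|p|^2-\sum c_j\dot l_j^2+C|\Delta|^2$. For small $\varepsilon>0$, the function $V_2=E+\varepsilon\,y\cdot K^{-1}p$ therefore satisfies
\begin{equation}\label{V2}
\tfrac12E\le V_2\le2E,\qquad\dot V_2\le-\lambda V_2+C|\Delta|^2 .
\end{equation}

\emph{Step 2: the nominal dynamics.} Let $V_L$ be the function \eqref{VL} of the Appendix. Since $\eta=\sqrt{1-|e_R|^2}$ here, $V_L$ is a smooth function of $z_L$. It is comparable to $|z_L|^2$ when its cross term is small enough. Inequalities \eqref{d}, \eqref{Psi}, \eqref{s}, \eqref{nu}, \eqref{W} and \eqref{VLdot} hold pointwise in the state and in $\delta$. At $\delta=0$ they give
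\[
DV_L\le-\lambda V_L+C\sum_j\Psi_j,\quad D\Psi_j\le-\lambda\Psi_j+C|s|^2,\quad D|s|^2\le-\lambda|s|^2+CW,\quad DW\le-\lambda W .
\]
Choose $C_1,C_2,C_3$ successively large and put $Z=V_L+C_1\sum\Psi_j+C_2|s|^2+C_3W$. This is a smooth function of $\bz$ near $0$, and
\begin{equation}\label{Z}
C^{-1}|\bz|^2\le Z(\bz)\le C|\bz|^2,\qquad|\nabla Z(\bz)|\le C|\bz|,\qquad\nabla Z(\bz)\cdot D\bz\le-\lambda Z(\bz).
\end{equation}

\emph{Step 3: elimination of $\delta$.} For $\iota\in\R^n$, let $I_\iota$ apply the impulse $\iota_j$ along cable $j$. That is,
\[
v_L\mapsto v_L+m_L^{-1}\sum_j\iota_jq_j,\qquad
\Omega_L\mapsto\Omega_L+J_L^{-1}\sum_j\iota_j\,r_j\times R_L^Tq_j,\qquad
\dot x_j\mapsto\dot x_j-m_j^{-1}\iota_jq_j,
\]
while the configuration and $(U,\dot U,\rho)$ are unchanged. Then $I_\iota\circ I_{\iota'}=I_{\iota+\iota'}$ and $Bh=\partial_\iota(h\circ I_\iota)|_{\iota=0}$. Also, $I_\iota$ changes $\dot l$ by $-G\iota$. Define $\pi(Y)=I_{G^{-1}\dot l}(Y)$. This smooth map takes values in $\Sigma=\{\dot l=0\}$ and is the identity on $\Sigma$. It satisfies $\pi\circ I_\iota=\pi$ and $|\pi(Y)-Y|\le C|p|$. After decreasing $\varepsilon_1$, the preceding estimates apply at $\pi(Y)$ too.

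Let $\bar\bz(t,Y)=\bz(t,\pi(Y))$. Since $\pi\circ I_\iota=\pi$, we have $B\bar\bz=0$. By \eqref{p}, the nominal dynamics give $Dp=-k_pp$ in the region, so they are tangent to $\Sigma$. As $\bar\bz=\bz$ on $\Sigma$, it follows that $D\bar\bz=D\bz$ on $\Sigma$. The function $D\bar\bz$ is smooth and independent of the cables. Hence, along solutions,
\[
\tfrac d{dt}\bar\bz=D\bar\bz(t,Y)+\mathcal O(|\Delta|)=(D\bz)(t,\pi(Y))+\mathcal O(|p|+|\Delta|).
\]
Applying \eqref{Z} at $\pi(Y)$ gives
\begin{equation}\label{Zbar}
\tfrac d{dt}Z(\bar\bz)\le-\lambda Z(\bar\bz)+C(|p|^2+|\Delta|^2).
\end{equation}

\emph{Step 4: conclusion.} Let $\mathcal V=Z(\bar\bz)+C_4V_2$ with $C_4$ large. By \eqref{V2} and \eqref{Zbar}, $\dot{\mathcal V}\le-\lambda\mathcal V+C|\Delta|^2$. By \eqref{comp} and $|\bar\bz-\bz|\le C|p|$, the function $\mathcal V$ is comparable to $\err^2$. This gives the stated estimate while the solution stays in the region. For small $\varepsilon_0$, the solution starts there because $\eta(0)\ge0$, and the estimate keeps $\err\le\varepsilon_1/2$. So it never leaves. The remaining variables satisfy $\dot\Omega_{j,3}=-\Omega_{j,3}+\mathcal O(|\Delta|)$, so the solution exists for all time.

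For the force-input model, omit $U$, $\dot U$, $\rho$, $\xi$, $\zeta$ and $W$ throughout.
\end{proof}

\begin{remark}
Theorem \ref{th:3} concerns small disturbances acting on the elastic model. We do not claim that the ultimate bound for a given disturbance can be made arbitrarily small by tuning, which \cite[Theorem 2]{GCBC} states for the reduced model.
\end{remark}

\section{Example}\label{sec:ex}

We check the hypotheses analytically for the example of \cite{GCBC}. It has $n=4$ and $r_j=(\pm0.5,\pm1,0.1)$. The reference is $\tilde x_L=(1.2\sin0.4\pi t,\ 4.2\cos0.2\pi t,\ 5)$, with the load level and headed along its velocity. This velocity never vanishes, because $\sin0.2\pi t=0$ implies $\cos0.4\pi t=1$. The reference is therefore smooth and periodic. Proposition \ref{prop:alloc} applies with $b_j=1/4$ and gives a common tension $\tau$.

Fix $0<\ell<\lmax-\lmin$ and $\theta>0$. Give each cable law (a) or (b) of Remark \ref{rem:laws}, with its own parameters satisfying
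\[
\lmin\le L_j\le\lmax-\ell,\qquad k_j\ge\tau/\ell,\qquad0\le c_j\le\theta k_j .
\]
Then $l_j^*\le\lmax$. We have $|S_j-\tau|=k_j|y_j|$, except in the slack range of law (b), where $|S_j-\tau|=\tau$ and $\bar c_j=0$. All these cables therefore belong to $\mathcal C(k_0,\theta)$ with $k_0=\min\{\tau/\ell,\,2\tau/\lmin\}$. One controller and one set of constants in Theorem \ref{th:3} cover them all. They include the family $k=\bar k/\epsilon^2$, $c=\bar c/\epsilon$ of \cite{GCBC} for all small $\epsilon$, as well as the case $\bar c=0$. Without disturbances the limiting error is zero for each of them.

The large tensions in Proposition \ref{prop:alloc} serve to handle arbitrary references and initial attitudes. Near hover much less is needed. In \eqref{Phi}, use $\bar r_j=r_j-(0,0,0.1-h)$ with $h>0$. These vectors have equal lengths and make a common angle $\vartheta\in(0,\pi/2)$ with $e_3$. Replace each $\tau_j^1$ by $\tau=m_Lg/(4\cos\vartheta)$. Then $\nabla\Phi(0)=(m_Lge_3,0)$, the hovering wrench. A null vector of the Hessian satisfies $v+\omega\times r_j=t_j\bar r_j$ for some scalars $t_j$. For $i\ne j$,
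\[
0=(t_i\bar r_i-t_j\bar r_j)\cdot(r_i-r_j)=\tfrac12(t_i+t_j)|r_i-r_j|^2 .
\]
So all $t_j$ vanish, and $(v,\omega)=0$. Hence a smooth allocation \eqref{alloc} exists near the hovering wrench.

The proof of Theorem \ref{th:3} uses the allocation only near the closure of the range of $\tilde w$, together with \eqref{trans}. Both requirements are met if $\tilde w-(m_Lge_3,0)$, $\dot{\tilde w}$, $\tilde\Omega_L$ and $\dot{\tilde\Omega}_L$ are uniformly small, depending on $\vartheta$. Indeed, $\tilde q_j\cdot\tilde u_j$ is then close to $\tau+m_jg\cos\vartheta$. For sufficiently gentle references, Theorem \ref{th:3} thus holds with tensions arbitrarily close to the static share $m_Lg/4$.

\section{Conclusions}

Holding the tensions constant makes the desired motion of the load independent of the cable laws. For three or more non-collinear attachment points, admissible massless cables and sufficiently large tensions, we obtained three results for the elastic model: (i) exponential convergence from every non-antipodal state with thrust vectors as inputs; (ii) exponential convergence from almost every state of the full model, for locally Lipschitz cable laws; and (iii) a local estimate under small disturbances that is uniform over $\mathcal C(k_0,\theta)$. We have not determined the smallest tensions that suffice for a given reference. Actuator limits, unknown inertial parameters and cables with mass are not treated.

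\section*{Appendix}

\subsection{Proof of Proposition \ref{prop:eq}}

The matrix $G$ is a positive diagonal matrix plus a Gram matrix. It depends continuously on $(R_L,q)$, which ranges over a compact set. This proves the claim about its eigenvalues.

Let $a_j'=\dot v_L+ge_3+R_L(\hat\Omega_L^2r_j+\dot\Omega_L\times r_j)$. By \eqref{load},
\[
a_j'-a_j=\sum_i\delta_i\Big(m_L^{-1}q_i+R_L\big[\big(J_L^{-1}(r_i\times R_L^Tq_i)\big)\times r_j\big]\Big).
\]
The scalar triple product gives $q_j\cdot(a_j'-a_j)=(G\delta)_j-\delta_j/m_j$. Differentiating $l_jq_j=x_j-x_L-R_Lr_j$ twice and using \eqref{quad}, we find
\[
\ddot l_jq_j+2\dot l_j\dot q_j+l_j\ddot q_j=(u_j-T_jq_j)/m_j-a_j' .
\]
Since $q_j\cdot\dot q_j=0$ and $q_j\cdot\ddot q_j=-|\dot q_j|^2$, the component along $q_j$ is \eqref{rad}. Applying $P_j$ with $\delta=0$ gives \eqref{tan}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:cascade}}

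\emph{Cable directions.} We drop the index $j$. Since $q^c$ is a unit vector, $Dq^c$ and the columns of $Bq^c$ are orthogonal to $q^c$. With $\omega^c=q^c\times Dq^c$, we thus have $\dot q^c=\omega^c\times q^c+(Bq^c)\delta$. The terms containing $\omega^c$ cancel in $\frac d{dt}(q\cdot q^c)$, so
\[
\dot\Psi=-\big(k_q+|Bq^c|^2\big)|e_q|^2+s\cdot e_q-\frac{q\cdot(Bq^c)\delta}{1+q\cdot q^c}.
\]
The component of $q$ orthogonal to $q^c$ has norm $(1+q\cdot q^c)|e_q|$. The last term is therefore at most $|e_q||Bq^c||\delta|$ in absolute value. Young's inequality and $|e_q|^2\ge\Psi$ give \eqref{Psi}.

By \eqref{tan} and \eqref{uc},
\[
P\,Ds=-\big(k_s+|Bs|^2\big)s+P(u-u^c)/(ml).
\]
Since $Ps=s$, we have $\frac d{dt}|s|^2=2s\cdot P\,Ds+2s\cdot(Bs)\delta$, and Young's inequality gives \eqref{s}. The claims about $s$ and $\Psi$ follow from \eqref{s} and then \eqref{Psi}. By \eqref{d}, $d$ is bounded under the first set of hypotheses and decays exponentially under the second.

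\emph{Boundedness of the load errors.} The symmetry of $J_L$ gives $e_\Omega\cdot\Gamma=0$. Let
\[
V_0=\tfrac12m_L|e_v|^2+k_x\big(\sqrt{1+|e_x|^2}-1\big)+\tfrac12e_\Omega\cdot J_Le_\Omega+2k_R(1-\eta).
\]
By \eqref{quat} and \eqref{loaderr},
\[
\dot V_0=-k_ve_v\cdot\sigma(e_v)-k_\Omega e_\Omega\cdot\sigma(e_\Omega)+e_v\cdot d_F+e_\Omega\cdot d_M\le C\sqrt{V_0}\,|d| .
\]
Hence $z_L$ is bounded on bounded intervals. It is bounded on $[0,\infty)$ if $d$ decays exponentially.

\emph{Convergence of the load errors.} On a bounded set of $z_L$ we have $|\Gamma|+|\dot e_R|\le C|e_\Omega|$, and $a\cdot\sigma(a)\ge\lambda|a|^2$ for $a=e_x,e_v,e_\Omega$. Therefore
\[
\tfrac d{dt}\big(m_Le_x\cdot e_v+e_R\cdot J_Le_\Omega\big)\le-\lambda\big(|e_x|^2+|e_R|^2\big)+C\big(|e_v|^2+|e_\Omega|^2+|d|^2\big).
\]
For every sufficiently small $\varepsilon>0$, the function
\begin{equation}\label{VL}
V_L=V_0+\varepsilon\big(m_Le_x\cdot e_v+e_R\cdot J_Le_\Omega\big)
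\end{equation}
then satisfies, on that bounded set,
\begin{equation}\label{VLdot}
\dot V_L\le-\lambda|z_L|^2+C|d|^2 .
\end{equation}

Suppose that $d$ decays exponentially. Since $V_L$ is bounded, $z_L$ is square integrable. Also $|\dot z_L|\le C(|z_L|+|d|)$ is bounded, so $z_L\to0$. By continuity, $\eta$ tends to some $\eta_\infty\in\{1,-1\}$, and $V_L\to V_\infty=2k_R(1-\eta_\infty)$. For large $t$ we have $|\eta-\eta_\infty|\le|e_R|^2$, and hence $|V_L-V_\infty|\le C|z_L|^2$.

Put $Q(t)=\int_t^\infty|z_L|^2$. Integrating \eqref{VLdot} over $[t,\infty)$ gives, for large $t$,
\[
\lambda Q(t)\le V_L(t)-V_\infty+C\int_t^\infty|d|^2\le-C\dot Q(t)+C\int_t^\infty|d|^2 .
\]
So $Q$ decays exponentially, for either sign of $\eta_\infty$. Finally,
\[
|z_L(t)|^2\le2\int_t^\infty|z_L||\dot z_L|\le CQ(t)+C\int_t^\infty|d|^2 ,
\]
and $z_L$ decays exponentially. \hfill$\square$

\end{document}
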